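# NON-UNIQUENESS AND SPONTANEOUS ANISOTROPY FOR AN ORDERED AREA-INTERACTION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An area-interaction process is specified by a grain, an activity $\beta$ and an interaction parameter $\gamma$. Stationary versions always exist, and in the clustered case $\gamma>1$ they are known not always to be unique. We show that, for a suitable non-convex grain in any dimension $d\ge2$, uniqueness also fails in the ordered case $\gamma<1$, and that it fails on an open set of parameters. The grain is invariant under a quarter turn, but on this open set no ergodic stationary state has that symmetry. At certain other parameter values the same grain admits at least three ergodic states, not all of the same intensity. The ordered process with spherical grains is not covered.

*Key words and phrases:* Area-interaction process, dead leaves model, inhibition, Peierls argument, phase transition, relative entropy, stationary Gibbs state, symmetry breaking.

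## 1. Introduction

Baddeley and Van Lieshout (1995) proposed the area-interaction process as a single family covering both clustered and ordered point patterns. For a compact grain $Z\subset\mathbb R^d$, its density in a bounded window is

$$p(\mathbf x)=\alpha\beta^{n(\mathbf x)}\gamma^{-m(U(\mathbf x))},\qquad U(\mathbf x)=\bigcup_{x\in\mathbf x}(x+Z), \tag{1.1}$$

where $n(\mathbf x)$ is the number of points and $m$ is Lebesgue measure. Their Theorem 3.1, stated for balls, provides a stationary process on $\mathbb R^d$ for all $\beta,\gamma>0$. It leaves open whether the parameters determine this process.

Much is now known when $\gamma>1$ and $Z$ is a ball, which is the model of Widom and Rowlinson (1970). Uniqueness fails when $\beta=\log\gamma$ is large (Ruelle (1971), Chayes *et al.* (1995)), and for large $\gamma$ it fails at no other $\beta$ (Dereudre and Houdebert (2021)). For each $\gamma>1$, monotonicity confines non-uniqueness to countably many $\beta$ (Dereudre and Houdebert (2021), Proposition 2.4).

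For $\gamma<1$ both this monotonicity and the symmetric two-type representation are lost. We are aware only of uniqueness criteria, such as that of Hofer-Temmel and Houdebert (2019). Transitions in other continuum models have been obtained from attraction (Lebowitz *et al.* (1999), He *et al.* (2025)), saturation (Dereudre and Renaud-Chan (2026)), potentials of infinite range (OpenAI (2026)) and hyperbolic geometry (Bowen *et al.* (2026)). Some repulsive models have no transition at all (Göbel *et al.* (2026)).

In this paper we construct, for each $d\ge2$, a grain for which the ordered process is not unique. The grain is a thin four-pointed star with slightly rippled edges, multiplied by a cube if $d\ge3$. Non-uniqueness holds on an open set of $(\beta,\gamma)$, in contrast with the clustered case, and on that set every ergodic stationary state breaks the symmetry of the grain.

Three ideas are involved. First, thin arms interact mainly by crossing, as do the rods of Onsager (1949). Secondly, the resulting mean-field free energy has periodic minimisers, by the mechanism of Kirkwood and Monroe (1941). These minimisers form continuous families, so the usual cluster expansions are not available. The third idea replaces them: we bound the free energy of a region of arbitrary shape by covering space with independent copies of it, as in the dead leaves model of Matheron (1968).

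Section 2 defines the grain and states the results, and Section 3 solves the mean-field problem. In Section 4 the process is rewritten as a lattice system. Section 5 contains the covering argument, which is used in Section 6 to prove long-range order. The proofs of the main theorems are completed in Section 7.

## 2. Definition of process and results

### 2.1 *Preliminaries*

The law $P$ of a point process $X$ on $\mathbb R^d$ is a *Gibbs state* for $(Z,\beta,\gamma)$ if, for each bounded Borel set $\Lambda$, the conditional law of $X_\Lambda$ given $X_{\Lambda^c}=\mathbf x$ has density proportional to

$$\mathbf y\mapsto\beta^{n(\mathbf y)}\gamma^{-m(U(\mathbf y)\setminus U(\mathbf x))} \tag{2.1}$$

with respect to the unit rate Poisson process on $\Lambda$. For balls this is the specification of Baddeley and Van Lieshout (1995).

The interaction is stable and of finite range, so stationary Gibbs states exist (Dereudre (2019), Theorem 1). They form a convex set, and almost all ergodic components of such a state are again Gibbs states (Preston (1976)). An *ergodic state* is a stationary Gibbs state that is ergodic under the translations of $\mathbb R^d$.

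Let $R(y_1,y_2,y_3,\dots)=(-y_2,y_1,y_3,\dots)$ be the quarter turn.

**THEOREM 2.1.** *Let $d\ge2$ and $0<\gamma_0<1$. There is a compact star-shaped grain $Z\subset\mathbb R^d$ with $RZ=Z$ for which the following hold.*

(a) *There is an open set of parameters $(\beta,\gamma)$, meeting the line $\gamma=\gamma_0$, on which every ergodic state $P$ satisfies $RP\ne P$. Hence there are at least two ergodic states throughout this set.*

(b) *For every $\gamma$ near $\gamma_0$ there is a $\beta$ with at least three ergodic states: a pair $P\neq RP$, and a third of strictly smaller intensity.*

### 2.2 *The grain*

**DEFINITION 1.** For $\kappa\ge50$ and $0<\varepsilon<1$ put

$$\psi(s)=1-\frac2\kappa(\cos2\pi s+\cos4\pi s),\qquad a(s)=(1-|s|)_+\,\psi(s).$$

The grain is $Z=A_1\cup A_2$, with *arms* $A_2=RA_1$ and

$$A_1=\{y:\ |y_1|\le1,\ |y_2|\le\varepsilon a(y_1)/2,\ |y_j|\le1/2\text{ for }j\ge3\}.$$

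The function $a$ is even, Lipschitz, at most $2$ and decreasing on $[0,1]$. Thus $Z$ is star-shaped and $RZ=Z$.

We replace $(\beta,\gamma)$ by parameters $N>0$ and $\nu\in\mathbb R$ through

$$w=\frac{\kappa}{2N\varepsilon^2},\qquad \gamma=e^{-w},\qquad \beta=Ne^{\nu-2wm(A_1)}. \tag{2.2}$$

Let $k_j(y)$ be the number of $x\in\mathbf x$ with $y\in x+A_j$. Then (1.1) is proportional to

$$(Ne^\nu)^{n(\mathbf x)}e^{-H(\mathbf x)},\qquad H(\mathbf x)=w\int(k_1+k_2-1)_+\,dy. \tag{2.3}$$

States will be distinguished by the following statistic of $\mathbf x_0=\mathbf x\cap[0,1)^d$:

$$\tau(\mathbf x)=\frac1N\big(n(\mathbf x_0),T_1,T_2\big),\qquad T_j=\Big(\sum_{k=1}^2\Big|\sum_{y\in\mathbf x_0}e^{2\pi\mathrm iky_j}\Big|^2\Big)^{1/2}.$$

For stationary $P$, passing to $RP$ exchanges the last two coordinates in the law of $\tau$.

**THEOREM 2.2.** *Let $d\ge2$. There are constants $\kappa\ge50$, $\mu_c<\mu_*$, $0<n_0<n_1$ and $n_*,b_1,b_*>0$ with the following property. For every $\delta_0>0$ there are $h_0,N_0>0$ such that, for $N\ge N_0$ and $0<\varepsilon\le N^{-2}$:*

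(a) *if $|\nu-\mu_*|\le h_0$, then in every ergodic state $\mathbb E\tau$ is within $\delta_0$ of $(n_*,b_*,0)$ or of $(n_*,0,b_*)$;*

(b) *for some $\nu$ with $|\nu-\mu_c|\le h_0$, there are ergodic states with $\mathbb E\tau$ within $\delta_0$ of $(n_0,0,0)$, of $(n_1,b_1,0)$ and of $(n_1,0,b_1)$ respectively.*

## 3. The mean-field problem

### 3.1 *Ground states*

Put $\Psi(y)=\kappa\psi(y_1)\psi(y_2)\geq 0$. For integrable $\rho\ge0$ on $\mathbb R^d/\mathbb Z^d$ define

$$f_\mu(\rho)=\int s_\mu(\rho)+\frac12\iint\Psi(y-y')\rho(y)\rho(y')\,dy\,dy',\qquad s_\mu(\rho)=\rho\log\rho-\rho-\mu\rho.$$

Sublevel sets are uniformly integrable. The first term is weakly lower semicontinuous in $L^1$ and the second is weakly continuous. Hence minimisers exist.

**LEMMA 3.1.** *One can choose $\kappa\ge50$ and $\mu_c<\mu_*$ as follows. For each $\mu\in\{\mu_c,\mu_*\}$ there is a non-constant function*

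$$\rho_\mu(s)=\exp(\alpha_0+\alpha_1\cos2\pi s+\alpha_2\cos4\pi s)$$

*such that the minimisers of $f_\mu$ are exactly the functions $\rho_\mu(y_j-s)$, with $j\in\{1,2\}$ and $s\in\mathbb R$, together with, when $\mu=\mu_c$, one constant $n_0<\int\rho_{\mu_c}$.*

PROOF. For a probability density $g$ on $\mathbb R/\mathbb Z$ write

$$\hat g_k=\int g(s)e^{2\pi\mathrm iks}ds,\qquad I(g)=\int g\log g,\qquad S(g)=|\hat g_1|^2+|\hat g_2|^2\le2.$$

For $\alpha\in\mathbb C^2$ put $p_\alpha(s)=\operatorname{Re}(\alpha_1e^{2\pi\mathrm is}+\alpha_2e^{4\pi\mathrm is})$.

*Step 1: a threshold.* Let $n_c=\inf I(g)/S(g)$. Pinsker's inequality gives $n_c\ge1/4$. For $g=1+t(\cos2\pi s+\cos4\pi s)$ we have $S=t^2/2$ and $I=t^2/2-t^3/8+O(t^4)$, so $n_c<1$.

Taking $\alpha_k=2\overline{\hat g_k}$ in the inequality $I(g)\ge\int gp_\alpha-\log\int e^{p_\alpha}$ gives $I\ge S-O(S^{3/2})$. We may therefore fix $\bar n\in(n_c,1)$ and $S_0>0$ such that

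$$I(g)\ge\bar nS(g)\quad\text{whenever }S(g)\le S_0. \tag{3.1}$$

Put $\chi(n)=\min_g\{I(g)-nS(g)\}$. This concave function vanishes for $n\le n_c$. Densities with $I/S$ close to $n_c$ have $S>S_0$, so

$$-2(n-n_c)\le\chi(n)\le-S_0(n-n_c),\qquad n\ge n_c. \tag{3.2}$$

*Step 2: minimisers of $I-nS$ with the same value of $S$ are translates of each other.* We have

$$I(g)-nS(g)=\min_\alpha\Big\{I(g)-\int gp_\alpha+\frac{|\alpha|^2}{4n}\Big\}.$$

So the minimisers are the densities $g\propto e^{p_\alpha}$ for which $\alpha$ maximises $W(\alpha)=\log\int e^{p_\alpha}-|\alpha|^2/4n$, and then $|\alpha|^2=4n^2S(g)$.

After a translation we may assume $\alpha_1\ge0$, and also $\alpha_2\ge0$ if $\alpha_1=0$. If $\alpha_1>0$ and $\alpha_2=|\alpha_2|e^{\mathrm i\vartheta}\ne0$, then

$$\int e^{p_\alpha}=\sum_{k\in\mathbb Z}c_{2k}(\alpha_1)c_k(|\alpha_2|)\cos k\vartheta,$$

where $c_k(t)>0$ are the Fourier coefficients of $e^{t\cos2\pi s}$. Maximality forces $\vartheta=0$. Thus we may take $\alpha\in[0,\infty)^2$.

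On this quadrant, the inequality of Ginibre (1970) states that $\cos2\pi s$ and $\cos4\pi s$ have nonnegative covariance under $g\propto e^{p_\alpha}$. That is, $\partial_1\partial_2W\ge0$. Hence the coordinatewise maximum of two maximisers is a maximiser. Consequently, if all maximisers have the same norm, there is only one in the quadrant. This is the form in which Step 2 will be used: *if all minimisers of $I-nS$ have the same $S$, they form a single family of translates.*

*Step 3: coexistence in one variable.* For $n_0\in(n_c/2,n_c)$ put $D(n)=n\log(n/n_0)-n+n_0\ge 0$ and

$$k(n,n_0)=-2\,\frac{D(n)+n\chi(n)}{(n-n_0)^2},\qquad\kappa(n_0)=\sup_{n\ge n_c}k(n,n_0).$$

Taking $n=2n_c-n_0$ in (3.2) shows that $\kappa(n_0)\to\infty$ as $n_0\uparrow n_c$. Also $k\le4n/(n-n_0)$. So for $n_0$ near $n_c$ the supremum is attained in $(n_c,2]$, and $\kappa(\cdot)$ is locally Lipschitz.

Choose a point $n_0$ of differentiability, so close to $n_c$ that $\kappa=\kappa(n_0)$ is as large as is needed below. Every maximising $n$ satisfies

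$$\kappa'(n_0)=\frac{\partial k}{\partial n_0}(n,n_0)=\frac{2(\kappa+1/n_0)}{n-n_0},$$

so there is just one, say $n_1>n_c$. It follows that for all $n\ge0$ and all $g$

$$D(n)+\tfrac\kappa2(n-n_0)^2+n\{I(g)-nS(g)\}\ge0. \tag{3.3}$$

Equality holds exactly when $n=n_0$ and $g=1$, or when $n=n_1$ and $g$ minimises $I-n_1S$. Set $\mu_c=\log n_0+\kappa n_0$.

*Step 4: minimisers depend on one coordinate.* Write $\rho=nG$ with $G$ a probability density. Let $g^1,g^2$ be its first two marginals, $I_j=I(g^j)$ and $S_j=S(g^j)$. Let $J$ be the relative entropy of $G$ with respect to $g^1(y_1)g^2(y_2)$. Let $S_{12}$ be the sum of $|\int Ge^{2\pi\mathrm i(ky_1+ly_2)}|^2$ over $k,l\in\{\pm1,\pm2\}$. With $x=n-n_0$,

$$\Phi:=f_{\mu_c}(\rho)-f_{\mu_c}(n_0)=D(n)+\frac\kappa2x^2+n\sum_{j=1}^2(I_j-nS_j)+nJ+\frac{n^2}{2\kappa}S_{12}.$$

Suppose $\rho$ minimises $f_{\mu_c+t}$, where $0\le t\le\kappa^{-2}$. Comparison with the constant $n_0$ gives $\Phi\le tx$. Since $I_j\ge n_0S_j$, we also have $\Phi\ge\kappa x^2/2-4nx_+$. Hence $0\le x\le20/\kappa$, and $n<\bar n$ for large $\kappa$.

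If $S_2\le S_0$, then by (3.1) replacing $G$ by $g^1(y_1)$ strictly lowers $\Phi$, unless $G=g^1(y_1)$ already. The same holds with the coordinates exchanged. It remains to exclude the case $S_1,S_2>S_0$.

Inequality (3.3), applied to $g^j$ at mass $n_0(1+S_j/\kappa)$, gives

$$I_j\ge n_0S_j+n_0S_j^2/2\kappa-O(\kappa^{-2}).$$

Pinsker's inequality gives $S_{12}\ge4S_1S_2-32\sqrt{2J}$, and so

$$nJ+n^2S_{12}/2\kappa\ge2n^2S_1S_2/\kappa-O(\kappa^{-2}).$$

Finally, $\kappa x^2/2-nx(S_1+S_2)\ge-n^2(S_1+S_2)^2/2\kappa$. Combining these, and using $n=n_0+O(1/\kappa)$, we obtain

$$\Phi\ge n^2S_1S_2/\kappa-O(\kappa^{-2}),$$

with an absolute implied constant. For large $\kappa$ and $S_1,S_2>S_0$ this contradicts $\Phi\le tx$.

*Step 5: conclusion.* By Step 4 every minimiser has the form $ng(y_j)$, where $g$ minimises $I-nS$, and $\Phi$ is the left side of (3.3). Conversely, at such an $n$ every minimiser $g$ of $I-nS$ yields a minimiser of $f_\mu$. Stationarity in $n$ gives

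$$nS(g)=\log n-\mu+\kappa n+\chi(n).$$

So $n$ determines $S(g)$, and by Step 2 it determines $g$ up to translation. For $t=0$ the lemma now follows from the cases of equality in (3.3).

Choose $t\in(0,\kappa^{-2})$ such that the concave function $\mu\mapsto\min f_\mu$ is differentiable at $\mu_*=\mu_c+t$. All minimisers then have the same mass $n_*$. Comparison with $\rho_{\mu_c}$ gives $0\le\Phi\le t(n_*-n_1)$. Hence $n_*\ge n_1>n_c$, and $g$ is not constant. □

From now on $\kappa$ and $\mu\in\{\mu_c,\mu_*\}$ are fixed, and we write $f,s$ for $f_\mu,s_\mu$. Constants $C$ depend only on $d,\kappa,\mu$.

A *ground state* is the periodic extension to $\mathbb R^d$ of a minimiser. Its *type* is $0$ if it is constant and $j$ if it varies with $y_j$. So there are three types at $\mu_c$ and two at $\mu_*$. The statistic $\tau$ extends to densities, with $\rho(y)dy$ in place of $N^{-1}\sum\delta_y$. On the ground states of type $j$ it takes a single value $\tau_j$. These values are distinct, and they are the vectors appearing in Theorem 2.2.

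### 3.2 *Stability*

A *cell* is a cube $i+[0,1)^d$, identified with $i\in\mathbb Z^d$. Lattice distances are taken in the maximum norm. For a box $Q$ of cells, $Q^+$ consists of the cells within distance $1$ of $Q$.

The restriction $\rho^v$ of a function $\rho\ge0$ to the window $v+[-\frac12,\frac12)^d$ can be regarded as a function on $\mathbb R^d/\mathbb Z^d$. Define

$$e_i(\rho)=\int_{\text{cell }i}\{f(\rho^v)-\min f\}\,dv\ge0,\qquad D_Q(\rho|\bar\rho)=\int_Q\Big(\rho\log\frac\rho{\bar\rho}-\rho+\bar\rho\Big).$$

A ground state satisfies $\log\bar\rho=\mu-\Psi*\bar\rho$. In particular $\bar\rho\le e^\mu$, and on any window

$$f(\rho)-\min f=D(\rho|\bar\rho)+\frac12\iint\Psi(y-y')(\rho-\bar\rho)(y)(\rho-\bar\rho)(y')\,dy\,dy'. \tag{3.4}$$

Recall that $\|\rho-\bar\rho\|_1^2\le2D(\rho|\bar\rho)\int(\rho+\bar\rho)$. So if $\rho$ has mass at most $C$ in each cell, then for every ground state $\bar\rho$

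$$e_i(\rho)\le C\,D_{\{i\}^+}(\rho|\bar\rho). \tag{3.5}$$

**LEMMA 3.2.** *For each box $Q$ and $t>0$ there is $t'>0$ such that $\sum_{i\in Q^+}e_i(\rho)\le t'$ implies $D_Q(\rho|\bar\rho)\le t$ for some ground state $\bar\rho$.*

PROOF. Suppose the sum tends to zero along a sequence $\rho_k$. Since $\Psi\ge0$ and $s$ is bounded below, $\int_{Q^+}s(\rho_k)$ is bounded. Along a subsequence, $\rho_k\to\rho$ weakly in $L^1(Q^+)$ and $f(\rho_k^v)\to\min f$ for almost all $v\in Q^+$.

By lower semicontinuity, $\rho$ agrees with a ground state on almost every window inside $Q^+$. Ground states are analytic, so overlapping windows give the same ground state $\bar\rho$. On each such window the double integral in (3.4) tends to zero, and therefore so does $D(\rho_k|\bar\rho)$. Finitely many of these windows cover $Q$. □

## 4. Representation as a lattice process

### 4.1 *Local energies*

Let $\nu=\mu+h$ with $|h|\le1$, and let $\varepsilon\le N^{-2}$. We work on a large torus $\mathbb T$ made of $|\mathbb T|$ cells. The local definitions apply equally on $\mathbb R^d$. The coarse graining follows the usual pattern for Kac potentials (see Lebowitz *et al.* (1999)).

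Write $\mathbf x_i$ for the part of $\mathbf x$ in cell $i$. The cell is *crowded* if $n(\mathbf x_i)>e^{\mu+4}N$. Let $\mathbf x'$ be $\mathbf x$ with its crowded cells emptied. Divide each cell into $M^d$ equal subcells, where $M=\lfloor N^{1/2d}\rfloor$. The *profile* $\rho$ of $\mathbf x$ equals, on each subcell, $M^d/N$ times the number of points of $\mathbf x'$ in it. The *label* $\sigma_i$ is the type $j$ for which $\tau_j$ is nearest to the value of $\tau$ on $\rho$ in cell $i$. Ties are broken by a fixed rule.

Let $\lambda$ be the law on patterns in one cell under which the subcell counts are independent, equal to $k$ with probability $1/(k+1)(k+2)$, and positions are uniform given the counts. The measure $\sum_n(Ne^\nu)^n\,dx_1\cdots dx_n/n!$ has a density $e^{-\omega}$ with respect to $\lambda$. By Stirling's formula,

$$\omega(\mathbf x_i)=N\int_is(\tilde\rho)-hn(\mathbf x_i)+O\big(\sqrt N\log(2+n(\mathbf x_i))\big), \tag{4.1}$$

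where $\tilde\rho$ is the profile computed without emptying crowded cells.

Let $H_i$, $G_i$ and $O_i$ be $w$ times the integrals over cell $i$ of

$$(k_1+k_2-1)_+,\qquad k_1k_2,\qquad(k_1-1)_++(k_2-1)_+$$

respectively. We always evaluate $G_i$ and $O_i$ at $\mathbf x'$. Thus $O_i$ measures the overlap of parallel arms.

Put $\phi(v)=\Psi(v)\prod_{j=1}^d(1-|v_j|)_+$. The planar section of $A_1\cap(v+A_2)$ lies between two rectangles with sides $\varepsilon(a(v_1)+O(\varepsilon))$ and $\varepsilon(a(v_2)+O(\varepsilon))$. Therefore

$$w\,m(A_1\cap(v+A_2))=(\phi(v)+O(\varepsilon))/2N. \tag{4.2}$$

Let $\bar\phi(x,y)$ be the average of $\phi(x'-y')$ as $x',y'$ range over the subcells containing $x,y$. Define

$$
\begin{aligned}
u_i(\mathbf x)={}&Ne_i(\rho)+\{H_i(\mathbf x)-G_i\}+\Big\{\omega(\mathbf x_i)-N\int_is(\rho)\Big\}\\
&+\sum_{x\in\mathbf x_i'}\sum_{y\in\mathbf x'}\Big\{w\,m((x+A_1)\cap(y+A_2))-\frac{\bar\phi(x,y)}{2N}\Big\}.
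\end{aligned} \tag{4.3}
$$

This depends only on the cells within distance $2$ of $i$. We say that $i$ *sees* those cells.

Averaging over windows gives $\sum_ie_i=\int s(\rho)+\frac12\iint\phi\rho\rho-|\mathbb T|\min f$. Hence

$$\sum_iu_i=H(\mathbf x)+\sum_i\omega(\mathbf x_i)-N|\mathbb T|\min f .$$

By (2.3), the area-interaction process on $\mathbb T$ therefore has density exactly $\exp(F-\sum_iu_i)$ with respect to $\lambda^{\mathbb T}$, where $F$ is a constant.

**LEMMA 4.1.** *Let $0<\eta<1$. If $N$ is large and $|h|$ is small, in terms of $\eta$, then:*

(i) $u_i\ge Ne_i(\rho)+O_i/2+n(\mathbf x_i\setminus\mathbf x_i')-\eta N$;

(ii) $u_i\le Ne_i(\rho)+O_i+\eta N$ *if $i$ sees no crowded cell;*

(iii) *emptying any set of cells increases $u_i$ by at most $CN$.*

PROOF. By (4.2), the last term of (4.3) is $O(N(\varepsilon+1/M))$. By (4.1), the third term is $o(N)+O(|h|N)$ if cell $i$ is not crowded. If the cell is crowded, Jensen's inequality shows that this term is at least $n(\mathbf x_i)$. Since $H_i(\mathbf x)\ge H_i(\mathbf x')$, both (i) and (ii) will follow from

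$$O_i/2-C\le H_i(\mathbf x')-G_i\le O_i. \tag{4.4}$$

For nonnegative integers $k_1,k_2$,

$$(k_1+k_2-1)_+=(k_1-1)_++(k_2-1)_++\mathbf 1\{k_1k_2\ge1\},$$
$$0\le k_1k_2-\mathbf 1\{k_1k_2\ge1\}\le(k_1-1)_+k_2+k_1(k_2-1)_+.$$

This gives the upper bound in (4.4).

For the lower bound, fix $y_3,\dots,y_d$ and let $n'\le CN$ be the number of grains of $\mathbf x'$ that meet the cell. The function $q(y_1)=\int(k_1-1)_+dy_2$, with the integral taken across the cell, has Lipschitz constant at most $Cn'\varepsilon$. So $\sup q\le t^{-1}\int q+Cn'\varepsilon t$ for $0<t\le1$. Each translate of $A_2$ lies in a strip of width $2\varepsilon$. Taking $t=4n'\varepsilon$, we get

$$\iint(k_1-1)_+k_2\,dy_1dy_2\le2n'\varepsilon\sup q\le\frac12\int q+C(N\varepsilon)^3.$$

The same holds with the arms exchanged. Since $w(N\varepsilon)^3\le C$, this proves (4.4).

For (iii), note that emptying cells does not increase $H_i$, and that $0\le G_i\le CN$. The quadratic part of $e_i$ lies in $[0,C]$. Its entropy part rises by at most $C$, because $s\ge-e^\mu$ and $s(0)=0$. The last two terms of (4.3) were estimated above. □

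We write $\bar u_i=u_i/N+\eta\ge0$.

### 4.2 *Filling and free energy*

To *fill* an empty cell with a ground state $\bar\rho$, place $\lfloor N\int_c\bar\rho\rfloor$ points in each subcell $c$, one at a time. Each point is uniform in $c$, subject to one restriction: each of its first two coordinates must differ by more than $2\varepsilon$ from that of every point already present in the cells within distance $3$.

If none of those cells is crowded, the restriction excludes a fraction $O(NM\varepsilon)$ of $c$. Hence, for large $N$:

- the new pattern has conditional density at most $e^{\eta N}$ with respect to $\lambda$, as does the empty pattern;
- the filled cell is not crowded, and $D(\rho|\bar\rho)\le\eta$ on it;
- no $O_i$ is changed.

Henceforth, given $\eta$, we take $N\ge1/\eta$ so large and $|h|$ so small that these statements and Lemma 4.1 hold.

Let $Y$ be a random pattern and $\mathcal A$ a random variable that determines a set $V$ of cells. We write $\operatorname{Ent}(Y_V|\mathcal A)$ for the mean relative entropy, with respect to $\lambda^V$, of the conditional law of $Y_V$ given $\mathcal A$. We use three standard facts.

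(E1) Conditioning on a further variable $\mathcal A'$ does not decrease $\operatorname{Ent}$. It increases it by at most the Shannon entropy $\mathsf H(\mathcal A')$.

(E2) If $V$ is split into ordered pieces, the chain rule expresses $\operatorname{Ent}$ as a sum of nonnegative terms, one for each piece. By (E1), the entropy of a subfamily of pieces is at most the sum of the corresponding terms. In particular $\operatorname{Ent}$ is superadditive.

(E3) The quantity $\operatorname{Ent}(Y)+\mathbb E\sum_iu_i(Y)-F$ is the relative entropy of $Y$ with respect to the area-interaction process on $\mathbb T$, and so is nonnegative.

Filling all of $\mathbb T$ with one ground state, and using (E3), (3.5) and Lemma 4.1(ii), we find

$$F\le C\eta N|\mathbb T|. \tag{4.5}$$

**LEMMA 4.2.** *Let $X$ have a stationary Gibbs law, and regard its restriction to a large cube as a pattern on $\mathbb T$. As $|\mathbb T|\to\infty$,*

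$$\operatorname{Ent}(X)+\mathbb E\sum_iu_i(X)\le F+o(|\mathbb T|). \tag{4.6}$$

*Consequently $\mathbb E\bar u_i\le C\eta$ on $\mathbb R^d$. Moreover, as $\eta\to0$,*

$$\sup_{v\in\text{cell }i}\mathbb E\|\tau(X-v)-\tau_{\sigma_i}\|\to0, \tag{4.7}$$

*uniformly over the permitted parameters and their stationary Gibbs states.*

PROOF. The volume in (2.1) differs from the volume covered on $\mathbb T$ by at most the volume of a boundary layer. So $X$ has density at most $e^{o(|\mathbb T|)}$ with respect to the process on $\mathbb T$, and (E3) gives (4.6). The bound on $\mathbb E\bar u_i$ follows from (4.5) and stationarity.

For (4.7), let $Q$ be the box of cells $i+\{0,1\}^d$. Outside an event of probability $C\sqrt\eta$ we have $\sum_{Q^+}\bar u_k\le\sqrt\eta$. Then no cell of $Q$ is crowded, and by Lemma 3.2 the profile is close in $L^1(Q)$ to a ground state $\bar\rho$, whose type must be $\sigma_i$. Spreading each point over its subcell changes $\tau(X-v)$ by $O(1/M+\|\rho-\bar\rho\|_{L^1(Q)})$. So $\tau(X-v)$ is close to $\tau_{\sigma_i}$. On the exceptional event we use $\|\tau(X-v)\|\le C+C\sum_Q\bar u_k$, which follows from Lemma 4.1(i). □

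## 5. Cutting and pasting

Fix a large integer $\ell$ and put $K=\ell^2$. Tile $\mathbb T$ by boxes of side $K$, called *cubes*. Let $\eta_1\le\ell^{-2}$ be given by Lemma 3.2 for a cube and the tolerance $\ell^{-2}$. Assume that $\eta\le\ell^{-2}$.

A cube $Q$ is *pure* if $\sum_{i\in Q^+}\bar u_i\le\eta_1$. In a pure cube no cell is crowded, $O_i\le2N\ell^{-2}$, and $D_Q(\rho|\bar\rho)\le\ell^{-2}$ for some ground state $\bar\rho$. For large $\ell$ all labels in $Q$ equal the type of $\bar\rho$, which we call the type of $Q$.

### 5.1 *Patchworks*

Let $X^1,X^2,\dots$ be random patterns on $\mathbb T$, and assign to each cube $Q$ a non-random index $J(Q)$. We call $X^{J(Q)}$ the *source* of $Q$. Let $Y$ agree on each cube with its source. A *seam* is a face between two cubes with different indices. It is *sound* if both cubes are pure in their own sources and have the same type.

**LEMMA 5.1.** *If there are $b$ seams, and the expected number of unsound seams is $b'$, then*

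$$F\le\operatorname{Ent}(Y)+\mathbb E\sum_Q\sum_{i\in Q}u_i(X^{J(Q)})+CNK^{d-1}(b/\ell+b').$$

PROOF. We repair $Y$ along the seams and apply (E3).

*The repair.* The *core* of a sound seam consists of the cells of its two cubes that lie in the first $\ell$ layers on either side of the seam, and outside the first $2\ell$ layers along every other face of their cube. Distinct cores are more than $\ell$ apart. Empty all cores, and all cells within distance $4$ of a cell bordering a seam. The remaining cells are *retained*.

All cells within distance $4$ of a retained cell have the same source as it. Otherwise a shortest lattice path between the two cells would cross a seam.

Now fill each core, layer by layer. For type $0$ use the constant ground state. For type $j\ne0$, the two cubes are close to $\rho_\mu(y_j-s)$ and $\rho_\mu(y_j-s')$ for some $s,s'\in[0,1]$. Round $s$ and $s'$ to multiples of $1/\ell$. Fill the $2\ell$ layers with ground states whose phases pass from one rounded value to the other, in steps of at most $1/\ell$.

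We shall use the identity

$$D(\rho|\bar\rho')=D(\rho|\bar\rho)+D(\bar\rho|\bar\rho')+\int(\rho-\bar\rho)\log(\bar\rho/\bar\rho').$$

It shows that a bound $D(\rho|\bar\rho)\le C\ell^{-2}$ on a cell persists, with a larger constant, when the phase of $\bar\rho$ is changed by $O(1/\ell)$.

*Energy.* We compare $u_i$ in the repaired pattern with $u_i$ in the source of $i$. Any retained cell seen by $i$ comes from that source. There are three cases.

1. If $i$ sees only retained cells, the two values are equal.
2. If $i$ sees an emptied cell but no core, the increase is at most $CN$, by Lemma 4.1(iii).
3. If $i$ sees a core, then Lemma 4.1(ii) applies, and $O_i\le2N\ell^{-2}$. By (3.5), $e_i\le C$. Moreover $e_i\le C\ell^{-2}$, unless $i$ is within distance $2$ of a side of the core perpendicular to the seam. The value of $u_i$ in the source is at least $-\eta N$.

A sound seam thus accounts for at most $C\ell K^{d-1}$ cells with increase $CN\ell^{-2}$, and at most $C\ell K^{d-2}$ cells, near its rim, with increase $CN$. The total is at most $CNK^{d-1}/\ell$. An unsound seam accounts for at most $CK^{d-1}$ cells with increase $CN$.

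*Entropy.* Let $\mathcal A$ record which seams are sound, together with their types and rounded phases. Then $\mathsf H(\mathcal A)\le b\log(C\ell^2)$. Given $\mathcal A$ and the retained cells, each altered cell is generated with conditional density at most $e^{\eta N}$. There are at most $C\ell K^{d-1}b$ such cells. By (E1) and (E2), the repaired pattern has entropy at most

$$\operatorname{Ent}(Y)+\mathsf H(\mathcal A)+C\eta N\ell K^{d-1}b\le\operatorname{Ent}(Y)+CNK^{d-1}b/\ell.\qquad\square$$

### 5.2 *Dead leaves*

The next lemma is the main tool. Its error term is proportional to the boundary of $V$, whatever the shape of $V$. The entropy step is the argument behind Shearer's inequality (Chung *et al.* (1986)).

Fix a type $j$, and call a cube *faulty* if it is not pure of type $j$.

**LEMMA 5.2.** *Let $X$ be a random pattern on $\mathbb T$, and let $V$ be a random union of cubes with $\theta=\mathbb E|V|/|\mathbb T|>0$. Let $b$ be the expected number of boundary faces of $V$, and $b'$ the expected number of these whose inner cube is faulty. Let $\delta'$ be the expected number of faulty cubes in $V$ divided by the expected number of cubes in $V$. Then*

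$$\operatorname{Ent}(X_V|V)+\mathbb E\sum_{i\in V}u_i(X)\ge\theta F-CNK^{d-1}\{(\ell^{-1}+\delta')b+b'\}. \tag{5.1}$$

PROOF. Translate $(X,V)$ by an independent uniform element of the lattice of cubes. This preserves $\theta,b,b',\delta'$, and by (E1) it does not increase the left side. So we may assume that the law of $(X,V)$ is invariant under that lattice.

Take independent copies $(X^k,V^k)$, $k\ge1$, and let $J(Q)$ be the first $k$ with $Q\subset V^k$. We apply Lemma 5.1 conditionally on all the $V^k$, and then take expectations.

Given $(X^k,V^k)$, each cube $Q\subset V^k$ has $J(Q)=k$ with the same probability $(1-\theta)^{k-1}$. These probabilities sum to $1/\theta$. So the mean of the energy term is $\theta^{-1}\mathbb E\sum_Vu_i(X)$.

Given all the $V^k$, the sources are independent, and the law of $X^k$ depends only on $V^k$. Decompose the entropy of $X^k$ on $V^k$ over the cubes of $V^k$, as in (E2). The part of $X^k$ used in $Y$ has entropy at most the sum of the terms with $J(Q)=k$. So the mean of the entropy term is at most $\theta^{-1}\operatorname{Ent}(X_V|V)$.

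Consider a seam between $Q$ and $Q'$ with $J(Q)=k<J(Q')$. It is a boundary face of $V^k$ with inner cube $Q$, and no earlier copy covers $Q$. Hence the expected number of seams is at most $b/\theta$. Likewise, the expected number with $Q$ faulty is at most $b'/\theta$. Given the first $k$ copies, $Q'$ is faulty in its own source with probability $\delta'$. So the expected number of unsound seams is at most $(b'+\delta'b)/\theta$.

Multiplying the resulting inequality by $\theta$ gives (5.1). □

## 6. Long-range order

**THEOREM 6.1.** *For every $\delta_1>0$ the following holds when $\eta$ is small enough. If in a stationary Gibbs state $\sigma_0$ equals each type with probability at least $1/5$, then $\mathbb P(\sigma_i\ne\sigma_{i'})\le\delta_1$ for all cells $i,i'$.*

The proof is a Peierls argument. As in Zahradník (1984), small contours are absorbed into the phases by induction on their size.

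### 6.1 *Blocks*

We choose constants in the following order: a small $c>0$, then $\ell$, then a large multiple $L$ of $K$, and finally $\eta$. Let $\mathbb T$ consist of $p^d$ *blocks* of side $L$. In this section $o(\cdot)$ refers to the limit $p\to\infty$, which is taken last.

A block $B$ is *good* if the sum of $\bar u_i$ over $B$ and its $3^d-1$ neighbours is at most $cL^{d-1}$. Otherwise it is *bad*. Let $\xi_B$ be the most frequent label in $B$.

**LEMMA 6.1.** *There is a constant $C_1$ such that, for small $c$ and large $L$, with $\delta=C_1c^{d/(d-1)}$:*

(i) *good blocks that share a face have the same value of $\xi$;*

(ii) *in a good block $B$, at most a fraction $\delta$ of the cubes fail to be pure of type $\xi_B$.*

PROOF. By Lemma 3.2, if two adjacent cells have different labels, then the sum of $e_k$ over the cells within distance $1$ of them is at least $1/C$. So a box made of one or two good blocks contains at most $CcL^{d-1}$ such pairs.

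The relative isoperimetric inequality states that a set occupying at most half of such a box has volume at most $C$ times its inner perimeter to the power $d/(d-1)$. Hence all but $Cc^{d/(d-1)}L^d$ cells of the box carry the same label. This proves (i), and it bounds the number of pure cubes of the wrong type.

A good block contains at most $3^dcL^{d-1}/\eta_1$ impure cubes. This is a negligible fraction of $(L/K)^d$ when $L$ is large. □

We take $\ell\ge1/\delta$. Note that $\delta/c\to0$ as $c\to0$.

### 6.2 *Erasing small contours*

Join two bad blocks if their distance, counted in blocks, is at most $4$. A *contour* is a connected component under this relation. Its *hull* is a smallest cubical box of blocks containing it, and its *size* is the side of the hull. A contour of size greater than $r$ has at least $1+r/4$ blocks.

Fix an integer $r\ge0$, with $p$ much larger than $r$. Contours of size at most $r$ are *erased*, and $\Gamma_r$ is the union of the others.

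We remove the erased contours by a cycle argument of the kind used by Timár (2013). Identify the set of types with a cyclic group, and consider the nearest neighbour graph on blocks. By Lemma 6.1(i), every edge across which $\xi$ changes has an end in exactly one contour.

For an erased contour $\Theta$, keep the increments of $\xi$ on edges with an end in $\Theta$, and set all other increments to zero. The new increments sum to zero around each elementary square, because the bad blocks of a square belong to a single contour. Lift the hull of $\Theta$ to $\mathbb Z^d$. There the new increments are those of a function $\zeta_\Theta$. Since $d\ge2$, the complement of the hull is connected, so we may take $\zeta_\Theta=0$ on it. Put

$$\xi^r=\xi-\sum_{\Theta\text{ erased}}\zeta_\Theta.$$

This labelling has three properties.

(P1) $\xi^r$ changes only across edges with an end in $\Gamma_r$.

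(P2) A block outside $\Gamma_r$ and outside all erased hulls is good and has $\xi^r=\xi$.

(P3) A block at distance between $1$ and $4$ from $\Gamma_r$ is good and has $\xi^r=\xi$.

The first two are immediate. For (P3), consider the $4$-neighbourhood of a contour in $\Gamma_r$. It is connected and contains no other bad block, so each $\zeta_\Theta$ is constant on it. It is not contained in any erased hull, so that constant is zero.

Let $q_r$ and $\pi_r$ be the expected fractions of blocks lying in $\Gamma_r$ and in erased hulls, respectively. Then $\pi_0=0$ and

$$\pi_r\le\sum_{k=1}^rk^dq_{k-1}. \tag{6.1}$$

### 6.3 *The Peierls estimate*

PROOF OF THEOREM 6.1. Transfer the state to $\mathbb T$ as in Lemma 4.2. Markov's inequality gives $q_r\le q_0\le C\eta L/c+o(1)$. By the first sentence of the proof of Lemma 6.1, it also gives, on $\mathbb R^d$,

$$\mathbb P(\sigma_i\ne\xi_B\text{ for some }i\in B)\le C\eta L^d. \tag{6.2}$$

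We claim that there is a number $t$, independent of $r$ and tending to zero with $\eta$, such that

$$\pi_r\le\delta\quad\text{implies}\quad q_r\le t^{1+r/4}+o(1). \tag{6.3}$$

*Regions.* Suppose that $\pi_r\le\delta$. Let $v$ be uniform on $K\mathbb Z^d\cap[0,L)^d$ and independent of $X$. For each type $j$, take the blocks with $\xi^r=j$ that are at distance at least $3$ from $\Gamma_r$. Translate their union by $v$ and call the result $V_j$.

The sets $V_j$ are disjoint. The remainder $V_*$ of the torus has at most $(5L)^d|\Gamma_r|$ cells, where $|\Gamma_r|$ counts blocks. It contains every block within distance $1$ of $\Gamma_r$. Hence

$$\sum_{i\in V_*}u_i\ge NL^{d-1}(3^{-d}c-5^d\eta L)|\Gamma_r|. \tag{6.4}$$

We now estimate the quantities in Lemma 5.2 for $V_j$. By the hypothesis and (6.2),

$$\theta_j\ge1/5-C\eta L^d-\pi_r-5^dq_0-o(1)\ge1/10.$$

By (P1), every cube of $V_j$ lies in a block outside $\Gamma_r$ with $\xi^r=j$. So (P2) and Lemma 6.1(ii) give $\delta'\le10(\delta+\pi_r)\le20\delta$.

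Before translation, the boundary faces of $V_j$ belong to blocks at distance exactly $3$ from $\Gamma_r$. Therefore $b\le C(L/K)^{d-1}\mathbb E|\Gamma_r|$. After translation, a given cube of such a block is uniform over $(L/K)^d$ positions. These positions lie in $2^d$ blocks, which by (P1) and (P3) are good and have $\xi=j$. Therefore $b'\le2^d\delta b$.

*Free energy.* Put $\mathcal A=(\Gamma_r,\xi^r)$. By (E1), (E2) and the independence of $v$,

$$\operatorname{Ent}(X)+\mathsf H(\mathcal A)\ge\operatorname{Ent}(X|\mathcal A,v)\ge\sum_j\operatorname{Ent}(X_{V_j}|V_j).$$

Add $\mathbb E\sum_iu_i$ to both sides, and apply (4.6), (5.1) and (6.4). This gives

$$\Big(1-\sum_j\theta_j\Big)F+\mathsf H(\mathcal A)+o(p^d)\ge NL^{d-1}(3^{-d}c-C\delta-C\eta L)\,\mathbb E|\Gamma_r|.$$

The first term equals $F\,\mathbb E|V_*|/|\mathbb T|$, which by (4.5) is at most $C\eta NL^d\,\mathbb E|\Gamma_r|$. None of the constants $C$ depends on $c,\ell,L$ or $\eta$. Choose $c$ so that $C\delta\le3^{-d}c/4$, and take $\eta$ small. With $g=3^{-d}cNL^{d-1}/4$, we obtain

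$$2g\,\mathbb E|\Gamma_r|\le\mathsf H(\mathcal A)+o(p^d). \tag{6.5}$$

*Entropy of contours.* At most $C^k$ possible contours of $k$ blocks contain a given block. Given $\Gamma_r$, property (P1) leaves at most $3\cdot9^{d|\Gamma_r|}$ choices for $\xi^r$. By Gibbs' inequality,

$$\mathsf H(\mathcal A)\le g\,\mathbb E|\Gamma_r|+\log\sum_{\mathcal A}e^{-g|\Gamma_r|}\le g\,\mathbb E|\Gamma_r|+\log3+p^d\sum_{k\ge1+r/4}(Ce^{-g})^k,$$

where the middle sum runs over the possible values of $\mathcal A$. Since $N\ge1/\eta$, we have $g\to\infty$ as $\eta\to0$. Together with (6.5), this proves (6.3) with $t=2Ce^{-g}$.

*Induction.* Take $\eta$ so small that $\sum_{k\ge1}k^dt^{1+(k-1)/4}\le Ct\le\delta/2$. Starting from $\pi_0=0$, the bounds (6.1) and (6.3) give, for each fixed $r$,

$$\pi_r\le Ct+o(1),\qquad q_r\le t^{1+r/4}+o(1).$$

Fix a displacement $z$ in the block lattice. If $\xi_B\ne\xi_{B+z}$, then either one of the two blocks lies in an erased hull, or a fixed shortest path between them meets $\Gamma_r$. Average over $B$ and let $p\to\infty$. In the stationary state this gives

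$$\mathbb P(\xi_B\ne\xi_{B+z})\le2Ct+(\|z\|_1+1)\,t^{1+r/4}.$$

Now let $r\to\infty$ and use (6.2). We conclude that $\mathbb P(\sigma_i\ne\sigma_{i'})\le Ct+C\eta L^d$ for all $i,i'$. □

## 7. Stationary area-interaction processes

PROOF OF THEOREM 2.2. Let $\delta_1$ be small. Choose $\eta$ so that Theorem 6.1 applies and the supremum in (4.7) is at most $\delta_1$, for both values of $\mu$. This fixes $h_0$ and a lower bound for $N$.

Suppose that a stationary Gibbs state gives each type probability at least $1/5$. Then $\mathbb E\|\tau(X-v)-\tau_{\sigma_0}\|\le C\delta_1$ for all $v\in\mathbb R^d$. Let $\bar\tau$ be the mean of $\tau$ in the ergodic component of $X$. Averaging over $v$ and applying the ergodic theorem gives $\mathbb E\|\bar\tau-\tau_{\sigma_0}\|\le C\delta_1$. Therefore

$$\mathbb P(\|\bar\tau-\tau_j\|\le5C\delta_1)>0\quad\text{for every type }j. \tag{7.1}$$

We take $5C\delta_1\le\delta_0$.

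(a) Let $\mu=\mu_*$ and let $P$ be an ergodic state. Since $RZ=Z$, the law $RP$ is also an ergodic state. By (4.7), both types have probability close to $1/2$ under $(P+RP)/2$. The ergodic components of this mixture are $P$ and $RP$. By (7.1), one of them has $\mathbb E\tau$ within $\delta_0$ of $\tau_1$. So $P$ has $\mathbb E\tau$ within $\delta_0$ of $\tau_1$ or of $\tau_2$.

(b) Let $\mu=\mu_c$. It suffices to find $h\in[-h_0,h_0]$ and a stationary Gibbs state $P$ with $P(\sigma_0=0)=1/2$. Indeed, under $(P+RP)/2$ the types then have probabilities close to $1/2,1/4,1/4$, and (7.1) applies.

The energy $u_i$ depends on $h$ only through the term $-hn(\mathbf x_i)$. Fill $\mathbb T$ with a ground state of mass $n\in\{n_0,n_1\}$. Lemma 4.1 at $h=0$ and (E3) give $F\le N|\mathbb T|(o(1)-hn)$, where $o(1)$ now refers to $N\to\infty$. By (4.6) and Lemma 4.1(i) at $h=0$, every stationary Gibbs state then satisfies

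$$h\,\mathbb En(X_0)/N\ge hn-o(1).$$

Take $n=n_1$ at $h=h_0$, and $n=n_0$ at $h=-h_0$, and use (4.7). For large $N$, every stationary Gibbs state has $P(\sigma_0=0)<1/2$ at $h_0$, and $P(\sigma_0=0)>1/2$ at $-h_0$.

Next let $h_k\to h$, and let $P_k$ be stationary Gibbs states at $h_k$. Since $H$ is increasing, their restrictions to any bounded set have uniformly bounded densities with respect to the Poisson process of rate $Ne^{\mu+1}$. So a subsequence converges on all local events. The limit is stationary. It is a Gibbs state at $h$, because the kernels (2.1) have finite range and converge uniformly in total variation.

It follows that the set of $h$ admitting a state with $P(\sigma_0=0)\ge1/2$ is closed, as is the set admitting a state with $P(\sigma_0=0)\le1/2$. These two sets are nonempty and cover $[-h_0,h_0]$, so they intersect. At a common point, a convex combination of two states has $P(\sigma_0=0)=1/2$. □

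PROOF OF THEOREM 2.1. Apply Theorem 2.2 with $\delta_0<\min(b_*,b_1,n_1-n_0)/2$, and fix $\varepsilon=(2N_0)^{-2}$.

Under (2.2), the region $N_0<N<2N_0$, $|\nu-\mu_*|<h_0$ corresponds to an open set of $(\beta,\gamma)$. On this set every ergodic state has $\mathbb ET_1\ne\mathbb ET_2$, and hence $RP\ne P$. For each $N$ in the same range, Theorem 2.2(b) supplies, at one value of $\beta$, an ergodic state $P\ne RP$ and an ergodic state of smaller intensity.

Finally, dilation by $t>0$ carries the Gibbs states for $(Z,\beta,\gamma)$ to those for $(tZ,\ t^{-d}\beta,\ \gamma^{t^{-d}})$. Choose $t$ so that the value of $\gamma$ at $N=3N_0/2$ becomes $\gamma_0$. □

## 8. Final remarks

Theorem 2.2(a) has a statistical consequence. For the parameters covered there, a realisation of any stationary version of the model shows a preferred axis in arbitrarily large windows, although the model treats the two axes alike. Persistent anisotropy in an ordered pattern therefore need not reflect a difference between the axes in the interaction.

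The results give lower bounds on the number of ergodic states. They do not classify the states, and they do not assert positional order of the stripes. The constants are not explicit. The proof depends on the thin arms of the grain, and it does not settle the question of uniqueness for the ordered process with balls or other convex grains.
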